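\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage{algorithm,algorithmic}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{argmin}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Dp}{\mathbb{D}_+}
\newcommand{\ii}{\mathrm{i}}

\title{\bf Multistep Popov Mirror-Prox and the Optimal Constant\\ for Monotone Variational Inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider monotone Variational Inequality (VI) problems with an $L$-Lipschitz mapping on a compact convex set of Bregman radius $R$. After $N$ mapping evaluations, the Popov and Korpelevich versions of mirror-prox guarantee the same dual gap, $LR^2/N$. We ask what the best implementation of mirror-prox can guarantee. When the Jacobian of the mapping and the Hessian of the mirror map have any fixed modulus of continuity, the answer is $(3\sqrt3/8+o(1))LR^2/N$. A multistep Popov scheme attains this bound uniformly over dimensions, norms and constraint sets. No deterministic method does better, even for affine mappings on a Euclidean ball. Without any differentiability, we give an explicit Euclidean method, with one evaluation and one projection per iteration, whose dual gap is at most $\sqrt{10/13}\,LR^2/N$ for every $N$.
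\end{abstract}

\section{Introduction}

Monotone Variational Inequalities (VIs) cover convex optimization, convex-concave saddle point problems and equilibria of monotone games. The classical first-order methods for Lipschitz mappings are due to Korpelevich \cite{korp} and Popov \cite{popov}. Nemirovski \cite{nem04} introduced the conceptual mirror-prox method, in which each iteration needs a trial point and a step size that satisfy a certain inequality. He showed that the Korpelevich update supplies them with two mapping evaluations. Popov updates with Bregman distances, which need one evaluation, were studied in \cite{semenov}. Chakraborty and Nedi\'c \cite{CN24} analyzed them as an implementation of conceptual mirror-prox and proved that the dual gap is at most $LR^2/N$ after $N$ evaluations. Here $L$ is the Lipschitz constant and $R$ is the radius defined in \eqref{eq:R}. They treat stochastic and H\"older mappings in \cite{CN25}.

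The order $1/N$ is optimal \cite{nem04,OX}. As for the constant, we know of no guarantee below $LR^2/N$ for constrained monotone VIs. The forward-reflected-backward method \cite{MT} has the same step size limit $1/(2L)$ as the Popov method, and this limit is sharp for one-call reflection splittings on monotone inclusions \cite{shehu}. Sharper constants have been studied for unconstrained affine problems by polynomial approximation in the complex plane \cite{eiermann,azizian}. The closest work is that of Shugart and Altschuler \cite{SA}. They use the conformal map of the exterior of a half-disc, and the resulting factor $3\sqrt3/4$, to bound from below the residual and the distance to a solution for Krylov methods. Their results leave open whether a method can match this factor when there are constraints, when the mapping is nonlinear, or when the geometry is not Euclidean.

\medskip
\noindent\textbf{Motivations and Contributions:} The Popov implementation in \cite{CN24} halves the number of evaluations per iteration. Its step size is $\alpha/(2L)$, where $\alpha$ is the strong convexity constant of the mirror map, while the Korpelevich implementation admits $\alpha/L$ (see Lemma~\ref{lem:mp}). In both methods, therefore, one evaluation yields a step of $\alpha/(2L)$. This leads to our question: \emph{how large a mirror-prox step can be obtained per mapping evaluation, and what dual gap results?} Let
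\[
\kappa=\frac{3\sqrt3}{8}\approx0.650,\qquad \kappa_1=\sqrt{\frac{10}{13}}\approx0.877 .
\]
We prove the following.
\begin{itemize}
\item For smooth data, which include affine mappings, the optimal dimension-free dual gap is exactly $(\kappa+o(1))LR^2/N$ (Theorems~\ref{thm:main} and~\ref{thm:lower}). This corresponds to a step of $4\alpha/(3\sqrt3L)\approx0.770\,\alpha/L$ per evaluation. The upper bound is global, holds in any norm, and needs no strong monotonicity and no regularity of the constraint set.
\item For all monotone Lipschitz mappings in the Euclidean setup, an explicit recursion achieves $\kappa_1LR^2/N$ for every $N$ (Theorem~\ref{thm:explicit}).
\item The error estimate in \cite[Lemma 3]{CN24} does not use monotonicity. Under the assumptions of that lemma, no deterministic implementation asymptotically exceeds $\alpha/(2L)$ per evaluation (Theorem~\ref{thm:barrier}).
\end{itemize}
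We use two known ideas. One is the frequency-domain analysis of first-order methods with multipliers, as in \cite{LRP}. The other is the positivity property of convex sets that underlies numerical range bounds for Faber polynomials \cite{beck}.

\medskip
\noindent\textbf{Flow of the paper:} Section~\ref{sec:prelim} states the problem and collects preliminary facts. The methods are described in Section~\ref{sec:method} and analyzed in Section~\ref{sec:rates}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:concl} says what remains open.

\medskip
\noindent\textbf{Notations:} The space $E$ has arbitrary finite dimension, an inner product $\ip{\cdot}{\cdot}$, and a possibly unrelated norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. Jacobians and Hessians are measured in the operator norm from $\|\cdot\|$ to $\|\cdot\|_*$. We let $\Dp=\{\zeta\in\mathbb C:|\zeta|\le1,\ \Re\zeta\ge0\}$. The symbol $\int$ denotes the mean over the unit circle $|w|=1$.

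\section{Problem, Assumptions and Preliminaries}\label{sec:prelim}

This section sets up the problem and recalls the facts about mirror-prox and the half-disc $\Dp$ that we need.

\subsection{VI Problem and Assumptions}

The problem VI$(X,F)$ asks for $x^*\in X$ with $\ip{F(x^*)}{u-x^*}\ge0$ for all $u\in X$. We measure the error of a point $z\in X$ by the dual gap
\[
G(z)=\max_{u\in X}\ip{F(u)}{z-u}\ \ge0 .
\]
The first four assumptions are those of \cite{CN24}.

\begin{assumption}\label{as:X}
$X\subset E$ is nonempty, compact and convex.
\end{assumption}
\begin{assumption}\label{as:mon}
$\ip{F(x)-F(y)}{x-y}\ge0$ for all $x,y\in X$.
\end{assumption}
\begin{assumption}\label{as:lip}
$\|F(x)-F(y)\|_*\le L\|x-y\|$ for all $x,y\in X$.
\end{assumption}
\begin{assumption}\label{as:psi}
The mirror map $\psi:X\to\R$ is continuously differentiable and $\alpha$-strongly convex with respect to $\|\cdot\|$.
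\end{assumption}

By passing to the affine hull, we may take $X$ to have nonempty interior. Let $B_\psi(u,x)=\psi(u)-\psi(x)-\ip{\nabla\psi(x)}{u-x}$. Given an initial point $x_0\in X$, we define $R$ by
\begin{equation}\label{eq:R}
\frac{\alpha R^2}{2}=\max_{u\in X}B_\psi(u,x_0),
\end{equation}
and we exclude the trivial case $R=0$. In the \emph{Euclidean setup}, $\|x\|^2=\ip xx$, $\psi=\frac12\|\cdot\|^2$ and $\alpha=1$, so that $R=\max_{u\in X}\|u-x_0\|$. The next assumption is used only in Lemma~\ref{lem:long} and Theorem~\ref{thm:main}.

\begin{assumption}\label{as:smooth}
$F$ and $\nabla\psi$ are continuously differentiable on $X$. There is a nondecreasing function $\omega$, with $\omega(s)\to0$ as $s\to0$, such that for all $x,y\in X$,
\[
\|\nabla F(x)-\nabla F(y)\|\le L\,\omega\Big(\frac{\|x-y\|}{R}\Big),\qquad
\|\nabla^2\psi(x)-\nabla^2\psi(y)\|\le \alpha\,\omega\Big(\frac{\|x-y\|}{R}\Big).
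\]
\end{assumption}

Affine mappings in the Euclidean setup satisfy Assumption~\ref{as:smooth} with $\omega=0$. A method knows $X$, $\psi$ and the constants, and its cost is the number $N$ of evaluations of $F$.

Replacing $X$, $F$ and $\psi$ by $X/R$, $F(R\,\cdot)/(LR)$ and $\psi(R\,\cdot)/(\alpha R^2)$ divides the gap by $LR^2$ and preserves $\omega$. \emph{We therefore take $L=\alpha=R=1$ wherever these constants are not displayed.}

\subsection{Preliminaries and Mirror-prox Algorithm}

The prox-mapping is $P_x(\xi)=\argmin_{u\in X}[\ip{\xi}{u}+B_\psi(u,x)]$. For $x,z\in X$ and $\lambda>0$, let
\[
\delta(x,z,\lambda)=\max_{u\in X}\big[\lambda\ip{F(z)}{z-u}-B_\psi(u,x)\big].
\]
Given trial points $z_i\in X$ and step sizes $\lambda_i>0$, mirror-prox computes
\begin{equation}\label{eq:mp}
x_i=P_{x_{i-1}}(\lambda_iF(z_i)),\qquad \Gamma=\sum_i\lambda_i,\qquad \hat z=\frac1\Gamma\sum_i\lambda_iz_i .
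\end{equation}
We write $\delta_i=\delta(x_{i-1},z_i,\lambda_i)$. The conceptual method of \cite{nem04} requires $\delta_i\le0$, whereas \cite{CN24} controls $\sum_i\delta_i$. The following lemma is standard \cite{nem04}. We include the proof to fix the constants.

\begin{lemma}\label{lem:mp}
Let Assumptions~\ref{as:X}, \ref{as:lip} and~\ref{as:psi} hold.

\noindent(i) For all $u\in X$, we have $\sum_i\lambda_i\ip{F(z_i)}{z_i-u}\le\frac12+\sum_i\delta_i$. If Assumption~\ref{as:mon} also holds, then $\Gamma G(\hat z)\le\frac12+\sum_i\delta_i$.

\noindent(ii) If $z=P_x(\lambda F(x))$, then $\delta(x,z,\lambda)\le-(1-\lambda^2)B_\psi(z,x)$.
\end{lemma}

\begin{proof}
The optimality condition for $x^+=P_x(\xi)$ reads
\begin{equation}\label{eq:three}
\ip{\xi}{x^+-u}\le B_\psi(u,x)-B_\psi(u,x^+)-B_\psi(x^+,x),\qquad u\in X.
\end{equation}
Hence $\lambda_i\ip{F(z_i)}{z_i-u}\le B_\psi(u,x_{i-1})-B_\psi(u,x_i)+\delta_i$. Summing gives the first claim of (i), and $\ip{F(u)}{z_i-u}\le\ip{F(z_i)}{z_i-u}$ gives the second. For (ii), relation \eqref{eq:three} with $\xi=\lambda F(x)$ yields
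\[
\lambda\ip{F(z)}{z-u}-B_\psi(u,x)\le\lambda\|z-x\|\|z-u\|-\tfrac12\|z-u\|^2-B_\psi(z,x).
\]
The first two terms on the right add up to at most $\frac{\lambda^2}2\|z-x\|^2\le\lambda^2B_\psi(z,x)$.
\end{proof}

We use three classical facts about a function $f=\sum_{m\ge0}f_mw^m$ in the Hardy space $H^1$ \cite{duren}. It is the Poisson integral of its boundary values. Its Fej\'er means converge to it in $L^1$ of the circle. It satisfies $\sum_m|f_m|/(m+1)<\infty$, by Hardy's inequality.

Up to a change of variable, the map in the next lemma is the inverse of the one used in \cite{SA}.

\begin{lemma}\label{lem:conf}
The function
\[
\Phi(w)=-\tan\Big(\frac32\arctan\Big(\sqrt3\,\frac{1-w}{1+w}\Big)\Big)=\sum_{m\ge-1}\varphi_mw^m
\]
has real coefficients and maps the open unit disc conformally onto the complement of $\Dp$ in the Riemann sphere. Moreover:

\noindent(i) $\Phi$ extends analytically across the circle, with $\Phi'\ne0$, except at $w_\pm=e^{\pm\ii\pi/3}$. Near these points, $|\Phi'|^{-1}+|\Phi''|=O(|w-w_\pm|^{-1/2})$.

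\noindent(ii) $\Phi(1)=0$, $\Phi'(1)=2\kappa$ and $(w\Phi')'(1)=0$.

\noindent(iii) $\sum_m|m\varphi_m|<\infty$, $\sum_m\varphi_m=0$ and $\sum_mm\varphi_m=2\kappa$.
\end{lemma}

\begin{proof}
Let $s=\sqrt3(1-w)/(1+w)$ and $M=(1+\ii s)/(1-\ii s)$, so that
\[
\Phi=\ii\,\frac{M^{3/2}-1}{M^{3/2}+1}.
\]
The M\"obius map $w\mapsto M$ sends the disc onto the upper half-plane. Its zero and its pole are the points $w_\pm$, and $M(0)=e^{2\pi\ii/3}$. Thus $M^{3/2}$ ranges over the complement of the closed fourth quadrant, and it equals $-1$ at $w=0$. The map $W\mapsto\ii(W-1)/(W+1)$ sends that quadrant, with $\infty$, onto $\Dp$. This proves the mapping property and (i). The coefficients are real because $\Phi$ is real on $(0,1)$.

The function $t\mapsto\Phi(e^t)$ is odd near $0$ and has derivative $3\sqrt3/4$ there, which gives (ii). By (i), the second derivative of $\Phi-\varphi_{-1}/w$ lies in $H^1$. Hardy's inequality and (ii) then give (iii).
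\end{proof}

\section{Multistep Popov Mirror-prox Method}\label{sec:method}

Our trial points come from a recursion that reuses several old evaluations. Its coefficients are given by a \emph{filter} $(c,q)$. This consists of a real polynomial $c(w)$ with $c(0)=1$, and a real Laurent polynomial $q(w)=\sum_mq_mw^m$ with $q_{-m}=q_m$ that is positive on the unit circle. We set
\[
b(w)=\sum_ib_iw^i=1-(1-w)^2c(w),\qquad p(w)=\sum_{i\ge0}p_iw^i,\quad p_i=2(q_i-q_{i+1}),
\]
and $a(w)=(1-w)p(w)$. Then $b_0=0$, $b(1)=1$, $p(1)=2q_0$ and $p_0=\int|1-w|^2q>0$. Comparing coefficients shows that, on the unit circle,
\begin{equation}\label{eq:circle}
\Re a=|1-w|^2q,\qquad b=1+|1-w|^2wc .
\end{equation}

\begin{algorithm}[ht]
\caption{Multistep Popov recursion}\label{alg:inner}
\begin{algorithmic}[1]
\REQUIRE filter $(c,q)$, point $x\in X$, symmetric positive definite $H$, length $k$
\STATE \textbf{Initialize:} $y_t=x$ for all $t\le0$
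\FOR{$t=1,\dots,k$}
\STATE $s_t=\sum_{i\ge1}\big[b_iF(y_{t-i})+p_iH(y_{t-i}-y_{t-i-1})\big]$
\STATE $y_t=\argmin_{u\in X}\big[\ip{s_t}{u}+\frac{p_0}{2}\ip{H(u-y_{t-1})}{u-y_{t-1}}\big]$
\ENDFOR
\STATE \textbf{Output:} $\bar y=\frac1k\sum_{t=1}^ky_t$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:inner} evaluates $F$ at the $k$ points $y_0,\dots,y_{k-1}$. For $c=q=1$ and $H=I$, it is the method of \cite{MT} with step size $1/2$, which has the same recursion as the Popov method when there are no constraints.

Our explicit method uses $H=I$ and the filter
\begin{equation}\label{eq:filter1}
c=1+\frac{2w+w^2}{13},\qquad q=\frac{\kappa_1}2+\frac{v(w)v(w^{-1})}{2\kappa_1},\qquad v=\frac{10-4w-3w^2-2w^3-w^4}{13}.
\end{equation}
Here $(q_0,\dots,q_4)=\frac{\kappa_1}{260}(260,-20,-19,-16,-10)$ and $b=(24w-10w^2-w^4)/13$. Let $d_t=y_t-y_{t-1}$, and let $\Pi_X$ be the Euclidean projection. With $L$ restored, the recursion is
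\begin{equation}\label{eq:explicit}
y_t=\Pi_X\Big[y_{t-1}+\frac{d_{t-1}+3d_{t-2}+6d_{t-3}+10d_{t-4}}{280}
-\frac{24F(y_{t-1})-10F(y_{t-2})-F(y_{t-4})}{28\kappa_1L}\Big].
\end{equation}

The filters that approach the constant $\kappa$ need $F$ to be nearly affine along a run of Algorithm~\ref{alg:inner}. Algorithm~\ref{alg:outer} ensures this with a test. If a prox step from the current point is large, it makes a Korpelevich iteration, which we call a \emph{short step}. Otherwise it runs Algorithm~\ref{alg:inner} and makes one mirror-prox step with a large step size, which we call a \emph{long step}.

\begin{algorithm}[ht]
\caption{Multistep Popov mirror-prox method}\label{alg:outer}
\begin{algorithmic}[1]
\REQUIRE filter $(c,q)$, length $k$, budget $N>k$
\STATE \textbf{Initialize:} $x_0\in X$ and $\tau^2=\sqrt k/N$
\FOR{$i=1,2,\dots$, while at least $k+1$ evaluations remain,}
\STATE $z=P_{x_{i-1}}(F(x_{i-1})/2)$
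\IF{$B_\psi(z,x_{i-1})>\tau^2$}
\STATE $z_i=z$ and $\lambda_i=1/2$
\ELSE
\STATE run Algorithm~\ref{alg:inner} with $x=x_{i-1}$ and $H=\nabla^2\psi(x_{i-1})$
\STATE $z_i=\bar y$ and $\lambda_i=k/(2q_0)$
\ENDIF
\STATE \textbf{Update:} $x_i=P_{x_{i-1}}(\lambda_iF(z_i))$
\ENDFOR
\STATE \textbf{Output:} $\hat z=\sum_i\lambda_iz_i/\sum_i\lambda_i$
\end{algorithmic}
\end{algorithm}

A short step costs $2$ evaluations and a long step costs $k+1$. The method uses neither $\omega$ nor any derivative of $F$.

\section{Convergence Rate Analysis}\label{sec:rates}

We analyze Algorithm~\ref{alg:inner} in the inner product $(y,y')=\ip{Hy}{y'}$, whose norm we denote by $|\cdot|$. We set
\[
g=H^{-1}F,\qquad g_t=g(y_t),\qquad d_t=y_t-y_{t-1},\qquad f_t=g_t-g_{t-1}.
\]
Laurent polynomials act on sequences through the delay $(we)_t=e_{t-1}$. For finitely supported sequences in $E$, we write $[e,e']=\sum_{t\in\mathbb Z}(e_t,e'_t)$.

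The optimality condition for $y_t$ says that, for $1\le t\le k$,
\begin{equation}\label{eq:normal}
n_t:=-(bg+pd)_t\quad\text{satisfies}\quad (n_t,y_t-u)\ge0\quad\text{for all }u\in X.
\end{equation}
By the definition of $b$, we have
\begin{equation}\label{eq:r}
r_t:=g_t+n_t=\big((1-w)cf-pd\big)_t .
\end{equation}
The first lemma treats the comparison point $u$ as one more iterate. This gives an identity with no boundary terms.

\begin{lemma}\label{lem:id}
Let $u\in E$. Define $e_t=d_t$ for $t\le k$, $e_{k+1}=u-y_k$, and $e_t=0$ for $t>k+1$. Let $\tilde f$ be any finitely supported sequence with $\tilde f_t=f_t$ for $t\le k$. Then
\[
\sum_{t=1}^k(r_t,y_t-u)=q_0|u-x|^2-[e,qe]-[e,wc\tilde f].
\]
\end{lemma}

\begin{proof}
Let $\Sigma_t=\sum_{j>t}e_j$. It equals $u-y_t$ for $t\le k$ and vanishes for $t>k$. The sequence $pe-(1-w)c\tilde f$ vanishes for $t\le0$, and by \eqref{eq:r} it equals $-r_t$ for $1\le t\le k$. Hence the left side of the identity is
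\[
\sum_{t\in\mathbb Z}\big((pe)_t,\Sigma_t\big)-\sum_{t\in\mathbb Z}\big(((1-w)c\tilde f)_t,\Sigma_t\big).
\]
By summation by parts, the second sum is $\sum_t((c\tilde f)_t,e_{t+1})=[e,wc\tilde f]$. For the first sum, let $\rho_m=\sum_t(e_t,e_{t+m})=\rho_{-m}$, and note that $\sum_m\rho_m=|u-x|^2$. The first sum equals
\[
\sum_{i\ge0}p_i\sum_{m>i}\rho_m=\sum_{m\ge1}2(q_0-q_m)\rho_m=\sum_{m\in\mathbb Z}(q_0-q_m)\rho_m=q_0|u-x|^2-[e,qe].\qedhere
\]
\end{proof}

Lemma~\ref{lem:id} is enough to obtain the rate of the explicit method.

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{as:X}--\ref{as:lip} hold in the Euclidean setup. Consider the recursion \eqref{eq:explicit} with $y_t=x_0$ for $t\le0$. Then, for every $N\ge1$,
\[
G\Big(\frac1N\sum_{t=1}^Ny_t\Big)\le\sqrt{\frac{10}{13}}\;\frac{LR^2}{N}.
\]
\end{theorem}

\begin{proof}
Fix $u\in X$. Let $\tilde y_t=y_t$ for $t\le N$ and $\tilde y_t=u$ for $t>N$. We apply Lemma~\ref{lem:id} with $k=N$ and $\tilde f_t=F(\tilde y_t)-F(\tilde y_{t-1})$, noting that $e_t=\tilde y_t-\tilde y_{t-1}$.

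Lipschitz continuity gives $[\tilde f,\tilde f]\le[e,e]$. Let $\sigma=1+w+w^2+w^3$. Since $(\sigma e)_t=\tilde y_t-\tilde y_{t-4}$ and $(\sigma\tilde f)_t=F(\tilde y_t)-F(\tilde y_{t-4})$, monotonicity gives $[\sigma e,\sigma\tilde f]\ge0$. Expanding the polynomials in \eqref{eq:filter1}, we find
\[
w^{-1}c(w^{-1})=w^{-1}v(w)+\tfrac1{13}\sigma(w)\sigma(w^{-1}).
\]
The adjoint of $w$ is $w^{-1}$, so
\[
[e,wc\tilde f]=[w^{-1}ve,\tilde f]+\tfrac1{13}[\sigma e,\sigma\tilde f]
\ge-\frac{[ve,ve]}{2\kappa_1}-\frac{\kappa_1}2[e,e]=-[e,qe].
\]
Monotonicity, relation \eqref{eq:normal} and Lemma~\ref{lem:id} now yield
\[
\sum_{t=1}^N\ip{F(u)}{y_t-u}\le\sum_{t=1}^N\ip{r_t}{y_t-u}\le q_0\|u-x_0\|^2 .
\]
Since $q_0=\kappa_1$, the result follows by maximizing over $u$.
\end{proof}

We turn to the optimal constant. The next lemma constructs the filters.

\begin{lemma}\label{lem:filter}
For every $\varepsilon>0$, there are a filter $(c,q)$ with $q_0\le\kappa+\varepsilon$, a number $\mu>0$, and a real Laurent polynomial $\chi$ with $\chi(w)=\chi(w^{-1})$, such that for all $|w|=1$ and $\zeta\in\Dp$,
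\begin{align}
\Re(a+b\zeta)&\ge\mu|1-w|^2,\label{eq:F1}\\
q+\Re\big[(wc+2\chi-|1-w|^2\chi^2)\zeta\big]&\ge0.\label{eq:F2}
\end{align}
\end{lemma}

\begin{proof}
Let $h(\beta)=\max_{\zeta\in\Dp}\Re(-\beta\zeta)$ for $\beta\in\mathbb C$. This function is positively homogeneous, $1$-Lipschitz and invariant under conjugation. It satisfies $h(\beta)\ge|\Im\beta|$, with equality when $\Re\beta\ge0$. Define
\[
b^*=\frac{2\kappa}{w\Phi'(w)},\qquad a^*=-\Phi b^*,\qquad c^*=\frac{1-b^*}{(1-w)^2}.
\]
These functions are analytic in the disc and have real coefficients, with $b^*(0)=0$ and $c^*(0)=1$. By Lemma~\ref{lem:conf}(ii), $1-b^*$ vanishes to second order at $w=1$. Lemma~\ref{lem:conf}(i) then shows that $a^*,c^*\in H^1$.

For $|w|=1$ with $w\ne w_\pm$, the number $w\Phi'(w)$ is an inward normal to $\Dp$ at the boundary point $\Phi(w)$. Since $\Dp$ is convex, $\Re[b^*(w)(\zeta-\Phi(w))]\ge0$ for all $\zeta\in\Dp$. Thus $h(b^*)=\Re a^*$ at these points. Fatou's lemma and the Poisson formula give
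\begin{equation}\label{eq:fatou}
\int\frac{h(b^*)}{|1-w|^2}\le\liminf_{s\uparrow1}\int\frac{\Re a^*}{|1-sw|^2}=\lim_{s\uparrow1}\frac{a^*(s)}{1-s^2}=\frac{\Phi'(1)}2=\kappa .
\end{equation}

Let $c$ be a Fej\'er mean of $c^*$ with $\int|c-c^*|\le\varepsilon/2$. It is a real polynomial with $c(0)=1$. With the corresponding $b$, let $\tilde q=h(b)/|1-w|^2\ge0$. Near $w=1$ we have $\Re b>0$, so $\tilde q=|\Im(wc)|$ there by \eqref{eq:circle}. Hence $\tilde q$ is continuous on the whole circle, and it is invariant under conjugation. From $|b-b^*|=|1-w|^2|c-c^*|$ and \eqref{eq:fatou}, we get $\int\tilde q\le\kappa+\varepsilon/2$. By uniform approximation, there is a real symmetric Laurent polynomial $q$ with
\[
\tilde q+\mu\le q\le\tilde q+\varepsilon/2,\qquad \mu=\varepsilon/4 .
\]
Then $q_0\le\kappa+\varepsilon$, and \eqref{eq:F1} follows from \eqref{eq:circle}.

For \eqref{eq:F2}, let $\Lambda=\max_{|w|=1}|c|$ and $\chi_0=\min\{\Lambda,|1-w|^{-2}\}$. Where $\chi_0=|1-w|^{-2}$, relation \eqref{eq:circle} gives $h(wc+\chi_0)=\tilde q$. Elsewhere $\Re(wc+\chi_0)\ge0$, so $h(wc+\chi_0)=|\Im(wc)|\le\tilde q$. Moreover, $2\chi_0-|1-w|^2\chi_0^2\ge\chi_0$ and $\Re\zeta\ge0$. Therefore the left side of \eqref{eq:F2}, with $\chi_0$ in place of $\chi$, is at least $\mu$. Since $\chi_0$ is continuous and invariant under conjugation, we can take for $\chi$ a sufficiently close uniform approximation of $\chi_0$.
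\end{proof}

Call a linear map $J$ on $E$ \emph{admissible} if $(Jy,y)\ge0$ and $|Jy|\le|y|$ for all $y$. The numerical range of its complexification lies in $\Dp$. Let $\pi_0,\pi_1$ be real Laurent polynomials, let $e$ be finitely supported, and let $\hat e(w)=\sum_te_tw^t$. Parseval's identity gives
\begin{equation}\label{eq:parseval}
[e,(\pi_0+\pi_1J)e]\ge\int|\hat e|^2\min_{\zeta\in\Dp}\Re(\pi_0+\pi_1\zeta).
\end{equation}

We now analyze one run of Algorithm~\ref{alg:inner} on a nearly affine mapping. It is essential that the error term in \eqref{eq:block} does not grow with $k$.

\begin{lemma}\label{lem:block}
Fix $(c,q,\mu,\chi)$ as in Lemma~\ref{lem:filter}. There is a constant $K\ge2$, depending only on these data, with the following property. Run Algorithm~\ref{alg:inner} with any $k\ge1$, and let $D=|y_1-x|$ and $\eta=1/(Kk^3)$. Suppose that, for some admissible $J$,
\begin{equation}\label{eq:lin}
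|g(y)-g(y')-J(y-y')|\le\eta|y-y'|
\end{equation}
for all $y,y'\in X$ with $|y-x|,|y'-x|\le KkD$. Then there is $\hat u\in E$ with $|\hat u-x|\le KkD$ such that
\begin{equation}\label{eq:block}
k\,(g(\bar y),\bar y-u)\le q_0\big(|u-x|^2-|u-\hat u|^2\big)+KD^2\qquad\text{for all }u\in X .
\end{equation}
\end{lemma}

\begin{proof}
Let $M=\max\{1,\sqrt{2p_0/\mu}\}$ and $\|b\|_1=\sum_i|b_i|$. We require $K\ge\max\{2,M,2\|b\|_1/\mu\}$. The constants hidden in $O(\cdot)$ below depend only on $(c,q,\mu,\chi)$, and not on $k$ or $K$. Put $\xi_t=f_t-Jd_t$ for $1\le t\le k$, and $\xi_t=0$ otherwise.

\emph{Step 1: $|d_t|\le MD$ for all $t\le k$.} Suppose not, and let $T\ge2$ be the first index with $|d_T|>MD$. The points $y_0,\dots,y_{T-1}$ are within $kMD$ of $x$, so $|\xi_t|\le\eta|d_t|\le\eta|d_T|$ for $t<T$.

For $t\ge2$, relation \eqref{eq:normal} gives $(n_t-n_{t-1},d_t)\ge0$, where $n_t-n_{t-1}=-(ad+bf)_t$. Also $(ad+bf)_1=p_0d_1$. Hence
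\[
\sum_{t=1}^T\big(d_t,(ad+bf)_t\big)\le p_0D^2 .
\]
Let $d'$ agree with $d$ up to time $T$ and vanish afterwards. Since $b_0=0$, only the errors $\xi_t$ with $t<T$ enter the preceding sum. We obtain
\[
[d',(a+bJ)d']\le p_0D^2+k\eta\|b\|_1|d_T|^2<\frac\mu2|d_T|^2+\frac\mu2|d_T|^2 .
\]
By \eqref{eq:F1} and \eqref{eq:parseval}, the left side is at least $\mu[(1-w)d',(1-w)d']$. This is at least $\mu|d_T|^2$, because $((1-w)d')_{T+1}=-d_T$. We have a contradiction.

\emph{Step 2: reduction to a quadratic form.} Define
\[
\nu_t=g_t-g(\bar y)-J(y_t-\bar y),\qquad V=\sum_{t=1}^k\big(J(y_t-\bar y),y_t-\bar y\big).
\]
Step 1 and \eqref{eq:lin} give $|\xi_t|=O(D/k^3)$ and $|\nu_t|=O(D/k^2)$. Using $\sum_t(y_t-\bar y)=0$ and then \eqref{eq:normal}, we have for $u\in X$,
\[
k\,(g(\bar y),\bar y-u)=\sum_{t=1}^k(g_t-\nu_t,y_t-u)-V\le\ell(u):=\sum_{t=1}^k(r_t-\nu_t,y_t-u)-V .
\]
The function $\ell$ is affine on $E$. With $\hat u=x-\frac1{2q_0}\sum_{t=1}^k(r_t-\nu_t)$, completing the square gives
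\[
\ell(u)=q_0\big(|u-x|^2-|u-\hat u|^2\big)+\Delta,\qquad\Delta=\ell(\hat u)-q_0|\hat u-x|^2 .
\]
Summing \eqref{eq:r} and using $p(1)=2q_0$, we get
\[
\sum_{t=1}^kr_t=(cf)_k-\sum_ip_i(y_{k-i}-x)=-2q_0(y_k-x)+O(D).
\]
Thus $|\hat u-y_k|=O(D)$ and $|\hat u-x|=O(kD)$.

Apply Lemma~\ref{lem:id} with $u=\hat u$ and $\tilde f=Je+\xi$. All entries of $e$ are $O(D)$, so both $[e,wc\xi]$ and $\sum_t(\nu_t,y_t-\hat u)$ are $O(D^2)$. Therefore
\begin{equation}\label{eq:Delta}
\Delta=-[e,(q+wcJ)e]-V+O(D^2).
\end{equation}

\emph{Step 3: a lower bound on $V$.} Let $S$ be the self-adjoint part of $J$, so that $0\preceq S\preceq I$. Let $\beta_t=(\chi e)_t$ for $2\le t\le k$, and $\beta_t=0$ otherwise. With $\theta_t=y_t-\bar y-(\beta_t-\beta_{t+1})$, summation by parts gives
\[
0\le\sum_{t=1}^k(S\theta_t,\theta_t)=V-2[\beta,Se]+[(1-w)\beta,S(1-w)\beta].
\]
The sequences $\beta$ and $\chi e$ differ in $O(1)$ entries, and all their entries are $O(D)$. Replacing $\beta$ by $\chi e$ therefore changes the right side by $O(D^2)$. Let $\tilde\chi=2\chi-(1-w)(1-w^{-1})\chi^2$, which acts as a self-adjoint operator. We obtain
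\[
V\ge[e,\tilde\chi Se]-O(D^2)=[e,\tilde\chi Je]-O(D^2).
\]
Substituting in \eqref{eq:Delta}, and using \eqref{eq:F2} and \eqref{eq:parseval}, we find
\[
\Delta\le-[e,(q+(wc+\tilde\chi)J)e]+O(D^2)\le O(D^2).
\]
It remains to take $K$ larger than the constants in the bounds on $\Delta$ and $|\hat u-x|$.
\end{proof}

Next we show that the test in Algorithm~\ref{alg:outer} makes Lemma~\ref{lem:block} applicable, and we pass from the quadratic distance in \eqref{eq:block} to the Bregman distance.

\begin{lemma}\label{lem:long}
Let Assumptions~\ref{as:X}--\ref{as:smooth} hold, and fix $(c,q,\mu,\chi)$ as in Lemma~\ref{lem:filter}. There are a constant $K_1$, depending only on $(c,q,\mu,\chi)$, and numbers $\tau_k>0$, depending also on $k$ and $\omega$, with the following property. Let $x\in X$ and $z=P_x(F(x)/2)$, and suppose that $B_\psi(z,x)\le\tau^2$ with $0<\tau\le\tau_k$. Then the output of Algorithm~\ref{alg:inner} with $H=\nabla^2\psi(x)$ satisfies
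\[
\delta\Big(x,\bar y,\frac{k}{2q_0}\Big)\le K_1\tau^2 .
\]
\end{lemma}

\begin{proof}
Strong convexity gives $\|y\|\le|y|$, and hence $|H^{-1}\xi|\le\|\xi\|_*$. By Assumptions~\ref{as:mon} and~\ref{as:lip}, the map $J=H^{-1}\nabla F(x)$ is admissible. Let $\eta=1/(Kk^3)\le1/2$, and choose $\rho>0$ with $\omega(\rho)\le\eta$. Let $U=\{y\in X:\|y-x\|\le\rho\}$. Integrating the bounds of Assumption~\ref{as:smooth} along segments shows that \eqref{eq:lin} holds on $U$, and that for $y\in U$,
\begin{equation}\label{eq:local}
|H^{-1}(\nabla\psi(y)-\nabla\psi(x))|\le\tfrac32|y-x|,\qquad B_\psi(y,x)\ge\frac{1-\eta}2|y-x|^2 .
\end{equation}

We require $\sqrt2\,\tau_k\le\rho$. Then $z\in U$ by strong convexity, and $|z-x|\le2\tau$ by \eqref{eq:local}. Let $m=H^{-1}(\nabla\psi(z)-\nabla\psi(x))$. The optimality conditions for $y_1$ and $z$ give
\[
(g_0+p_0(y_1-x),z-y_1)\ge0,\qquad(g_0+2m,y_1-z)\ge0 .
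\]
Adding them, we get $p_0|y_1-z|\le|2m-p_0(z-x)|\le(3+p_0)|z-x|$. Hence
\[
D=|y_1-x|\le(4+6/p_0)\,\tau .
\]
We also require $4Kk(4+6/p_0)\tau_k\le\rho$. Then $KkD\le\rho/4$, so Lemma~\ref{lem:block} applies. Let $A=|\hat u-x|\le KkD$ and $\lambda=k/(2q_0)$. Dividing \eqref{eq:block} by $2q_0$, we obtain for $u\in X$,
\[
\lambda\ip{F(\bar y)}{\bar y-u}-B_\psi(u,x)\le\Big[A|u-x|-\frac{A^2}2-B_\psi(u,x)\Big]+\frac{KD^2}{2q_0}.
\]

If $|u-x|\le\rho$, then by \eqref{eq:local} the bracket is at most
\[
\frac{A^2}{2(1-\eta)}-\frac{A^2}2\le\eta A^2\le KD^2 .
\]
If $|u-x|>\rho$, let $u'$ be the point of the segment from $x$ to $u$ with $|u'-x|=\rho$. Convexity of $B_\psi(\cdot,x)$ and \eqref{eq:local} give
\[
B_\psi(u,x)\ge\frac{|u-x|}\rho B_\psi(u',x)\ge\frac\rho4|u-x|\ge A|u-x|,
\]
so the bracket is nonpositive. The claim follows with $K_1=K(1+1/(2q_0))(4+6/p_0)^2$.
\end{proof}

We can now prove the main result by combining Lemmas~\ref{lem:mp}, \ref{lem:filter} and~\ref{lem:long}.

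\begin{theorem}\label{thm:main}
For every $\varepsilon>0$, there are a filter and a length $k$, depending only on $\varepsilon$, and a number $N_0$, depending only on $\varepsilon$ and $\omega$, with the following property. Under Assumptions~\ref{as:X}--\ref{as:smooth}, for every $N\ge N_0$, Algorithm~\ref{alg:outer} makes at most $N$ evaluations of $F$ and returns a point $\hat z\in X$ with
\[
G(\hat z)\le\Big(\frac{3\sqrt3}{8}+\varepsilon\Big)\frac{LR^2}{N}.
\]
\end{theorem}

\begin{proof}
Take a filter from Lemma~\ref{lem:filter} with $q_0\le\kappa+\varepsilon/2$, and let $k\ge\max\{16,16K_1^2\}$. Let $N>2k$ be so large that $\tau^2=\sqrt k/N\le\tau_k^2$. Suppose the method makes $N_s$ short steps and $N_l$ long steps. By the stopping rule,
\begin{equation}\label{eq:count}
N-k\le2N_s+(k+1)N_l\le N .
\end{equation}
A short step has $\delta_i\le-\frac34\tau^2$ by Lemma~\ref{lem:mp}(ii). A long step has $\delta_i\le K_1\tau^2$ by Lemma~\ref{lem:long}. Since $N_l\le N/k$, Lemma~\ref{lem:mp}(i) gives
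\begin{equation}\label{eq:total}
0\le\Gamma G(\hat z)\le\frac12+\frac{K_1}{\sqrt k}-\frac34\tau^2N_s .
\end{equation}
As $K_1/\sqrt k\le1/4$, it follows that $N_s\le\tau^{-2}=N/\sqrt k$. Relation \eqref{eq:count} then yields
\[
\Gamma\ge\frac{kN_l}{2q_0}\ge\frac{N}{2q_0}\cdot\frac{k}{k+1}\Big(1-\frac2{\sqrt k}-\frac kN\Big).
\]
Substituting this in \eqref{eq:total}, we obtain
\[
N\,G(\hat z)\le q_0\,\frac{(1+2K_1/\sqrt k)(1+1/k)}{1-2/\sqrt k-k/N}.
\]
The constant $K_1$ does not depend on $k$. We can therefore choose first $k$, and then $N_0$, so that the right side is at most $\kappa+\varepsilon$.
\end{proof}

In the notation of \cite[Theorem 1]{CN24}, Theorem~\ref{thm:main} lowers the coefficient of $\frac{L}{\alpha N}\max_uB_\psi(u,x_0)$ from $2$ to $3\sqrt3/4+o(1)$. The threshold $N_0$ depends on the dimension, the norm, the set and the mapping only through $\omega$.

\section{Lower Bounds}\label{sec:lower}

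In this section, we show that the constant in Theorem~\ref{thm:main} is optimal among all deterministic methods, and that monotonicity is needed to exceed the step size of \cite{CN24}. Both proofs use the classical resisting oracle argument \cite{NY}. The first is a dual gap counterpart of the lower bounds in \cite{SA}.

\begin{theorem}\label{thm:lower}
For every $\varepsilon>0$, the following holds for all sufficiently large $N$. Let $X$ be a Euclidean ball of radius $R$ centered at $x_0$, in dimension at least $3N$. For every deterministic method that evaluates $F$ at $N$ points of $E$ and returns $\hat z\in X$, there is an affine, monotone, $L$-Lipschitz mapping $F$ with
\[
G(\hat z)\ge\Big(\frac{3\sqrt3}{8}-\varepsilon\Big)\frac{LR^2}{N}.
\]
\end{theorem}

\begin{proof}
We may assume $\varepsilon\le1/2$. Let $l=\lceil\varepsilon N/2\rceil$ and $n=N+2l$. For this proof we scale the problem so that $x_0=0$, $L=1$ and $R=\sqrt n$.

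\emph{The mapping.} With the coefficients of Lemma~\ref{lem:conf}, define $F_0:\R^n\to\R^n$ by
\[
F_0(y)_t=\sum_{m\ge-1}\varphi_my_{t+m},\qquad1\le t\le n,
\]
where $y_0=1$ and $y_t=0$ for $t>n$. The linear part of $F_0$ is a compression of a convolution operator on $\ell^2(\mathbb Z)$ whose symbol takes values in $\Dp$. Hence $F_0$ is monotone and $1$-Lipschitz. Moreover, for $i\ge1$, if $y_t=0$ for all $t\ge i$, then $F_0(y)_t=0$ for all $t>i$.

Let $F(x)=QF_0(Q^\top x)$, where $Q$ has orthonormal columns $v_1,\dots,v_n$ chosen as follows. At the $i$th query, choose $v_i$ orthogonal to the previous columns and to the first $i$ queries. All later columns will also be orthogonal to this query, so the answer is determined by $v_1,\dots,v_i$. After the method stops, choose $v_{N+1},\dots,v_n$ orthogonal to all the queries and to $\hat z$. This is possible because $n+N+1\le3N$ for large $N$. The vector $\hat y=Q^\top\hat z$ is supported on $\{1,\dots,N\}$ and has norm at most $\sqrt n$.

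\emph{The test point.} For $t\in\mathbb Z$, let
\[
u_t=\min\big\{1,\max\{0,(n-t)/l\}\big\},\qquad \gamma_t=\sum_m\varphi_m(u_{t+m}-u_t),
\]
and let $u=(u_1,\dots,u_n)$. Since $\sum_m\varphi_m=0$, we have $F_0(u)_t=\gamma_t$ for $1\le t\le n$. Since $Qu\in X$,
\begin{equation}\label{eq:test}
G(\hat z)\ge\sum_{t=1}^N\gamma_t\hat y_t+\sum_{t\le0}\gamma_t-\sum_{t\in\mathbb Z}\gamma_tu_t .
\end{equation}
We estimate the three sums as $N\to\infty$.

Let $T_i=\sum_{m>i}|\varphi_m|$. By Lemma~\ref{lem:conf}(iii), this nonincreasing sequence is summable, so $T_i=o(1/i)$. For $t\le N$ we have $|\gamma_t|\le T_{N+l-t}$. Therefore
\[
\sum_{t\le N}|\gamma_t|=o(1),\qquad\sum_{t\le N}\gamma_t^2=o(1/l).
\]
As $n/l$ is bounded, the first two sums in \eqref{eq:test} are $o(1)$, uniformly over methods.

For the third sum, telescoping gives $\sum_t(u_t^2-u_{t+m}^2)=m$ and $\sum_t|u_t-u_{t+m}|=|m|$. The order of summation can thus be exchanged, and
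\[
-\sum_{t\in\mathbb Z}\gamma_tu_t=\sum_m\varphi_m\sum_tu_t(u_t-u_{t+m})=\sum_m\varphi_m\Big[\frac m2+\frac12\sum_t(u_t-u_{t+m})^2\Big].
\]
The last inner sum is at most $|m|\min\{1,|m|/l\}$. By dominated convergence, the right side tends to $\frac12\sum_mm\varphi_m=\kappa$.

We have shown that $G(\hat z)\ge\kappa-o(1)=(\kappa-o(1))LR^2/n$. The result follows from $n\le(1+\varepsilon)N+2$ and $\kappa/(1+\varepsilon)>\kappa-\varepsilon$.
\end{proof}

The instances in Theorem~\ref{thm:lower} satisfy Assumption~\ref{as:smooth} for every $\omega$. Let $\mathcal E_\omega(N)$ be the best worst-case value of $G(\hat z)/(LR^2)$ that a deterministic method can guarantee with $N$ evaluations, over all problems satisfying Assumptions~\ref{as:X}--\ref{as:smooth}. Theorems~\ref{thm:main} and~\ref{thm:lower} together give
\[
\lim_{N\to\infty}N\,\mathcal E_\omega(N)=\frac{3\sqrt3}{8}\qquad\text{for every modulus }\omega .
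\]

The last result concerns implementations of \eqref{eq:mp} that must control $\sum_i\delta_i$ under Assumptions~\ref{as:X}, \ref{as:lip} and~\ref{as:psi} alone.

\begin{theorem}\label{thm:barrier}
For every $N\ge1$, there are a compact convex set $X$ and a point $x_0\in X$, with $R=1$ in the Euclidean setup, such that the following holds. For every deterministic rule that makes $N$ evaluations and selects at most $N$ pairs $(z_i,\lambda_i)\in X\times(0,\infty)$, there is a $1$-Lipschitz mapping $F$ with
\[
\sum_i\delta_i\ge\frac{\Gamma}{N+1}-\frac12 .
\]
\end{theorem}

\begin{proof}
Let $n=N+1$ and $x_0=0$. Let $X$ be the product of $n$ balls of radius $n^{-1/2}$ centered at the origin of $\R^{2N+1}$. Given unit vectors $v_1,\dots,v_n$ and a point $y=(y_1,\dots,y_n)$, define
\[
s_0=1,\qquad s_t=\max\{0,\sqrt n\,\ip{v_t}{y_t}\},\qquad F(y)_t=-n^{-1/2}s_{t-1}v_t .
\]
This mapping is $1$-Lipschitz. Choose $v_t$ orthogonal to the $t$th blocks of the first $\min\{t,N\}$ queries. The $i$th answer then depends only on $v_1,\dots,v_i$, so the choices can be made as the rule runs. Choose $v_n$ to be orthogonal also to the last block of every $z_i$.

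Let $u=n^{-1/2}(v_1,\dots,v_n)\in X$. At $y=z_i$ we have $s_t\in[0,1]$ and $s_n=0$, so
\[
\ip{F(z_i)}{z_i-u}\ge\frac1n\sum_{t=1}^ns_{t-1}(1-s_t)\ge\frac1n\sum_{t=1}^n(s_{t-1}-s_t)=\frac1n .
\]
Lemma~\ref{lem:mp}(i) gives $\Gamma/n\le\frac12+\sum_i\delta_i$.
\end{proof}

Thus, a rule that keeps $\sum_i\delta_i\le0$ for all Lipschitz mappings can guarantee a total step of at most $(N+1)\alpha/(2L)$. The Popov implementation with $y_0=x_0$ keeps this sum nonpositive with a total step of $N\alpha/(2L)$ \cite[Lemma 3]{CN24}. It is therefore optimal in that class, up to one evaluation. Our methods go further by using monotonicity between their own iterates, through the term $[\sigma e,\sigma\tilde f]$ in Theorem~\ref{thm:explicit} and through the admissibility of $J$ in Lemma~\ref{lem:block}.

\section{Conclusions}\label{sec:concl}

We determined how much can be gained by implementing conceptual mirror-prox in the best possible way. For smooth monotone VIs, the optimal dimension-free dual gap after $N$ evaluations is $(3\sqrt3/8+o(1))LR^2/N$, and a multistep Popov implementation attains it. This result is asymptotic, and we have not tried to make $k$ or $N_0$ small. The recursion \eqref{eq:explicit} improves the bound of \cite{CN24} in the Euclidean setup for every $N$ and needs no smoothness.

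We have not determined the optimal constant without Assumption~\ref{as:smooth}. In the Euclidean setup it lies between $3\sqrt3/8$ and $\sqrt{10/13}$, and for general mirror maps it lies between $3\sqrt3/8$ and $1$. It also remains open whether randomized methods can beat $3\sqrt3/8$.

\begin{thebibliography}{99}
\bibitem{korp} G. M. Korpelevich, ``The extragradient method for finding saddle points and other problems,'' \emph{Ekonomika i Matematicheskie Metody}, vol. 12, 1976.
\bibitem{popov} L. D. Popov, ``A modification of the Arrow--Hurwicz method for search of saddle points,'' \emph{Mathematical Notes}, vol. 28, 1980.
\bibitem{nem04} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, vol. 15, 2004.
\bibitem{semenov} V. V. Semenov, ``A version of the mirror descent method to solve variational inequalities,'' \emph{Cybernetics and Systems Analysis}, vol. 53, 2017.
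\bibitem{CN24} A. Chakraborty and A. Nedi\'c, ``Popov mirror-prox for solving variational inequalities,'' arXiv:2404.00635, 2024.
\bibitem{CN25} A. Chakraborty and A. Nedi\'c, ``Popov mirror-prox method for variational inequalities,'' arXiv:2507.23395, 2025.
\bibitem{OX} Y. Ouyang and Y. Xu, ``Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems,'' \emph{Math. Program.}, vol. 185, 2021.
\bibitem{MT} Y. Malitsky and M. K. Tam, ``A forward-backward splitting method for monotone inclusions without cocoercivity,'' \emph{SIAM J. Optim.}, vol. 30, 2020.
\bibitem{shehu} Y. Shehu, ``The sharp step-size constant for one-call reflection splittings on monotone inclusions,'' arXiv:2609.18373, 2026.
\bibitem{eiermann} M. Eiermann, ``On semiiterative methods generated by Faber polynomials,'' \emph{Numer. Math.}, vol. 56, 1989.
\bibitem{azizian} W. Azizian, D. Scieur, I. Mitliagkas, S. Lacoste-Julien, and G. Gidel, ``Accelerating smooth games by manipulating spectral shapes,'' in \emph{AISTATS}, 2020.
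\bibitem{SA} H. Shugart and J. M. Altschuler, ``Min-max optimization is strictly easier than variational inequalities,'' arXiv:2511.03052, 2025.
\bibitem{LRP} L. Lessard, B. Recht, and A. Packard, ``Analysis and design of optimization algorithms via integral quadratic constraints,'' \emph{SIAM J. Optim.}, vol. 26, 2016.
\bibitem{beck} B. Beckermann, ``Image num\'erique, GMRES et polyn\^omes de Faber,'' \emph{C. R. Math. Acad. Sci. Paris}, vol. 340, 2005.
\bibitem{duren} P. L. Duren, \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{NY} A. Nemirovski and D. Yudin, \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\end{thebibliography}

\end{document}
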